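# A short proof of asymptotic normality for a convolution density estimator with a discrete component

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the sum of two independent random variables, of which one has a density and the other takes finitely many values. Müller, Schick and Wefelmeyer estimate the density of the sum at a point by convolving a kernel estimator with an empirical distribution. They prove asymptotic normality for bounded and compactly supported kernels of order $r$, bandwidth $n^{-1/(2r+1)}$, and a density that is $r$ times differentiable at the relevant points. We give a short proof under the same assumptions. Given the discrete observations, the characteristic function of the estimator is an explicit $n$-th power, and one expansion of it yields the bias, the variance and the normal limit together. No central limit theorem and no result on kernel estimators is invoked. The same formula covers estimators that use known values of derivatives, provided their coefficients converge in probability to constants.

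## 1 Introduction

Let $X$ be a real random variable with density $f$, and let $Y$ be independent of $X$, with values in a finite set $T\subset\mathbb R$ and $p_t=P(Y=t)>0$ for $t\in T$. We are interested in the density

$$h(z)=\sum_{t\in T}p_tf(z-t)$$

of $X+Y$ at a fixed point $z$. From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, kernels $K_t$ and a bandwidth $b$, form

$$\hat h_*(z)=\sum_{t\in T}\hat p_t\,\frac1{nb}\sum_{l=1}^nK_t\Big(\frac{z-t-X_l}{b}\Big),\qquad \hat p_t=\frac1n\sum_{l=1}^n\mathbf 1[Y_l=t].$$

This estimator is studied by Müller, Schick and Wefelmeyer [6], henceforth MSW. Their main result, Theorem 1 below, is its asymptotic normality at the rate $n^{r/(2r+1)}$ for kernels of order $r$ and $f$ locally $r$ times differentiable. When $Y$ has a density too, convolution estimators can reach the rate $n^{1/2}$; see Frees (1994), Schick and Wefelmeyer (2004) and Giné and Mason (2007).

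The proof of MSW, the only earlier one we know of, rests on a lemma about kernel estimators. The lemma takes the mean, the variance and the normal limit at one point from Parzen (1962). It adds a bias expansion with integral remainder, and joint normality at several points, for which a multivariate Lindeberg condition is checked and a covariance matrix is evaluated. MSW apply the lemma to an auxiliary estimator with known $p_t$, and then show that estimating $p_t$ has a negligible effect. One could work with a scalar triangular array instead of vectors, but the mean, the variance, the Lindeberg or Lyapunov condition and the auxiliary estimator would remain separate steps.

We replace these steps by one computation. For small $b$, each $X_l$ contributes to at most one $t$, so the conditional characteristic function of $\hat h_*(z)$ given the $Y_l$ can be written down exactly. When we expand it in its argument $s$, the coefficient of $is$ gives the bias and the coefficient of $-s^2/2$ gives the variance. Neither joint normality nor an auxiliary estimator is needed.

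The technique is classical. Replacing a power $\varphi^n$ of a characteristic function by $\exp(n(\varphi-1))$ is the method of accompanying laws; see Gnedenko and Kolmogorov (1954). Rice (1944) obtained the normal limit of shot noise by expanding an exponent of the same form as ours. Conditioning a characteristic function on part of the sample is also a standard device, and the disjointness of the kernel windows already underlies the diagonal covariance matrix of MSW. Our contribution is only to combine these ideas into a direct proof of their theorem.

Section 2 states the theorem. Section 3 treats constraints on derivatives and is not needed for the main result. Section 4 contains the proofs.

## 2 Main result

Fix an integer $r\ge1$. Write $\mathcal K$ for the class of bounded measurable real functions with compact support, and for $K\in\mathcal K$ put

$$\mu_k(K)=\frac{(-1)^k}{k!}\int u^kK(u)\,du,\qquad \|K\|^2=\int K^2(u)\,du.$$

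We say that $K\in\mathcal K$ has *order $r$* if $\mu_0(K)=1$, $\mu_k(K)=0$ for $0<k<r$, and $\mu_r(K)\ne0$. Normal distributions are allowed to have variance zero.

**Theorem 1** (MSW). *For each $t\in T$, suppose that $K_t\in\mathcal K$ has order $r$ and that $f$ is $r$ times differentiable at $z-t$. Take $b=n^{-1/(2r+1)}$. Then $n^{r/(2r+1)}(\hat h_*(z)-h(z))$ converges in distribution to $N(C,W_*)$, where*

$$C=\sum_{t\in T}p_tf^{(r)}(z-t)\mu_r(K_t),\qquad W_*=\sum_{t\in T}p_t^2f(z-t)\|K_t\|^2.$$

The theorem contains the comparison with the usual kernel estimator. Take $K_t=K$ for all $t$. For the pair $(X+Y,0)$ in place of $(X,Y)$, the estimator $\hat h_*$ becomes the kernel estimator based on the sums $X_l+Y_l$. By Theorem 1, this estimator has asymptotic mean $h^{(r)}(z)\mu_r(K)=C$ and asymptotic variance $V=h(z)\|K\|^2$. The difference

$$V-W_*=\|K\|^2\sum_{t\in T}p_t(1-p_t)f(z-t)$$

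is positive if $h(z)>0$ and $Y$ is not constant.

## 3 Pointwise constraints

Building on Müller and Wefelmeyer (2014), MSW modify $\hat h_*(z)$ when some derivatives of $f$ are known. For $t\in T$, let $J_t$ be a possibly empty subset of $\{1,\dots,r\}$, and suppose that

$$f^{(j)}(z-t)=a_{t,j},\qquad j\in J_t,\ t\in T, \tag{3.1}$$

with known $a_{t,j}$. Choose $L_{t,j}\in\mathcal K$ with $\mu_k(L_{t,j})=\mathbf 1[k=j]$ for $0\le k\le\max(j,r-1)$. For a vector $c=(c_{t,j})$ of coefficients, define

$$\hat h_c(z)=\hat h_*(z)-\sum_{t\in T}\sum_{j\in J_t}c_{t,j}D_{t,j},\qquad D_{t,j}=\hat p_t\Big(\frac1{nb}\sum_{l=1}^nL_{t,j}\Big(\frac{z-t-X_l}{b}\Big)-b^ja_{t,j}\Big),$$

and put

$$G_t=K_t-\sum_{j\in J_t}c_{t,j}L_{t,j},\qquad \beta_t=\mu_r(K_t)-\sum_{j\in J_t,\ j<r}c_{t,j}\mu_r(L_{t,j}).$$

**Theorem 2.** *Assume (3.1) and the conditions of Theorem 1. Let $\hat c$ converge in probability to a constant vector $c$. Then $n^{r/(2r+1)}(\hat h_{\hat c}(z)-h(z))$ is asymptotically normal with mean $\sum_{t\in T}p_tf^{(r)}(z-t)\beta_t$ and variance $\sum_{t\in T}p_t^2f(z-t)\|G_t\|^2$.*

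Theorem 2 of MSW concerns a particular $c$, which depends on $f(z-t)$ and $f^{(r)}(z-t)$ and is estimated by plugging in kernel estimators. We have made the consistency of $\hat c$ a hypothesis because it requires some care. With bandwidth $b$, the kernel estimator of $f^{(r)}(z-t)$ has a nondegenerate normal limit if $f(z-t)>0$, as (4.3) below shows for constant $Y$. To estimate this derivative consistently, one uses a larger bandwidth $\delta\to0$ with $n\delta^{2r+1}\to\infty$.

## 4 Proofs

Besides Chebyshev's inequality and bounded convergence, the proof of Theorem 1 uses two textbook results.

- *Taylor's theorem with Peano remainder.* If $f$ is $r$ times differentiable at $x$, then $f(x+v)=\sum_{k=0}^rf^{(k)}(x)v^k/k!+o(|v|^r)$ as $v\to0$.
- *Lévy's continuity theorem* (Billingsley, 1995, Theorem 26.3). Probability laws converge weakly to a given law if their characteristic functions converge pointwise to its characteristic function.

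**Proof of Theorem 1.** Put $\varepsilon=b^r=n^{-r/(2r+1)}$, so that $nb\varepsilon^2=1$, and write $\mathbf Y=(Y_1,\dots,Y_n)$. Fix $s\in\mathbb R$. Choose $a$ such that all $K_t$ vanish outside $[-a,a]$, and take $n$ so large that the intervals $[z-t-ab,\,z-t+ab]$, $t\in T$, are disjoint. Then in

$$\frac{\hat h_*(z)}{\varepsilon}=\sum_{l=1}^n\sum_{t\in T}\varepsilon\hat p_tK_t\Big(\frac{z-t-X_l}{b}\Big)$$

each inner sum has at most one nonzero term. For such sums, $\exp(\sum_ty_t)=1+\sum_t(e^{y_t}-1)$. Given $\mathbf Y$, the $\hat p_t$ are constants and the $X_l$ are independent with density $f$. Substituting $x=z-t-bu$ in the $t$-th integral, we get the exact formula

$$E\big[e^{is\hat h_*(z)/\varepsilon}\,\big|\,\mathbf Y\big]=\Big(1+\frac{A_n}{n}\Big)^n,\qquad A_n=\sum_{t\in T}\int_{-a}^a\frac{e^{is\varepsilon\hat p_tK_t(u)}-1}{\varepsilon^2}\,f(z-t-bu)\,du. \tag{4.1}$$

We expand the two factors of the integrand:

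$$\frac{e^{is\varepsilon\hat p_tK_t(u)}-1}{\varepsilon^2}=\frac{is}{\varepsilon}\hat p_tK_t(u)-\frac{s^2}{2}\hat p_t^2K_t^2(u)+O(\varepsilon),$$

$$f(z-t-bu)=\sum_{k=0}^r\frac{(-bu)^k}{k!}f^{(k)}(z-t)+o(\varepsilon).$$

Since $K_t$ is bounded and $0\le\hat p_t\le1$, the remainders here and below are uniform in $|u|\le a$ and in $\mathbf Y$. Now multiply and integrate. The term of order $1/\varepsilon$ requires the whole Taylor polynomial, while the other terms require only $f(z-t-bu)=f(z-t)+o(1)$. Thus

$$A_n=\frac{is}{\varepsilon}m_n-\frac{s^2}{2}w_n+o(1), \tag{4.2}$$

where

$$m_n=\sum_{t\in T}\hat p_t\sum_{k=0}^rb^kf^{(k)}(z-t)\mu_k(K_t),\qquad w_n=\sum_{t\in T}\hat p_t^2f(z-t)\|K_t\|^2.$$

In particular $A_n=O(1/\varepsilon)$, so $A_n/n\to0$ and $|A_n|^2/n=O(b)$. As $|\log(1+y)-y|\le|y|^2$ for complex $|y|\le1/2$, we have $(1+A_n/n)^n=\exp(A_n+O(b))$. Hence

$$E\big[e^{is\hat h_*(z)/\varepsilon}\,\big|\,\mathbf Y\big]=\exp\Big(\frac{is}{\varepsilon}m_n-\frac{s^2}{2}w_n+o(1)\Big). \tag{4.3}$$

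So far the $K_t$ could be any members of $\mathcal K$. For kernels of order $r$, only $k=0$ and $k=r$ contribute to $m_n$, and

$$\frac{m_n-h(z)}{\varepsilon}=\sum_{t\in T}\frac{\hat p_t-p_t}{\varepsilon}f(z-t)+\sum_{t\in T}\hat p_tf^{(r)}(z-t)\mu_r(K_t).$$

Because $E[(\hat p_t-p_t)^2]\le1/n=b\varepsilon^2$, this tends to $C$ in probability, and $w_n$ tends to $W_*$ in probability. Multiplying (4.3) by $e^{-ish(z)/\varepsilon}$ therefore gives

$$E\big[e^{is(\hat h_*(z)-h(z))/\varepsilon}\,\big|\,\mathbf Y\big]\to e^{isC-s^2W_*/2}\quad\text{in probability}.$$

The left side has modulus at most one, so its expectation has the same limit. Lévy's theorem completes the proof. ∎

**Proof of Theorem 2.** First let the coefficients be constant. Then $\hat h_c(z)$ is the estimator $\hat h_*(z)$ built from $G_t\in\mathcal K$ instead of $K_t$, plus the term $\sum_t\hat p_t\sum_{j\in J_t}c_{t,j}b^ja_{t,j}$, which depends only on $\mathbf Y$. By (3.1) and the choice of $L_{t,j}$,

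$$\sum_{k=0}^rb^kf^{(k)}(z-t)\mu_k(G_t)+\sum_{j\in J_t}c_{t,j}b^ja_{t,j}=f(z-t)+\varepsilon f^{(r)}(z-t)\beta_t.$$

Hence (4.3) holds for $\hat h_c(z)$ with

$$m_n=\sum_{t\in T}\hat p_t\big(f(z-t)+\varepsilon f^{(r)}(z-t)\beta_t\big),\qquad w_n=\sum_{t\in T}\hat p_t^2f(z-t)\|G_t\|^2.$$

The argument following (4.3), with $\beta_t$ in place of $\mu_r(K_t)$, gives the asserted limit for $\hat h_c(z)$.

In particular, $(\hat h_c(z)-h(z))/\varepsilon$ is bounded in probability for every constant $c$. Comparing $c=0$ with a unit vector shows that each $D_{t,j}/\varepsilon$ is bounded in probability. Therefore

$$\frac{\hat h_{\hat c}(z)-\hat h_c(z)}{\varepsilon}=\sum_{t\in T}\sum_{j\in J_t}(c_{t,j}-\hat c_{t,j})\frac{D_{t,j}}{\varepsilon}\to0\quad\text{in probability},$$

and by Slutsky's theorem the limit for $\hat h_{\hat c}(z)$ is the same. ∎

## References

[1] Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley, New York.

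[2] Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

[3] Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

[4] Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, Cambridge, MA.

[5] Müller, U. U. and Wefelmeyer, W. (2014). Estimating a density under pointwise constraints on the derivatives. *Math. Meth. Statist.* **23**, 201–209.

[6] Müller, U. U., Schick, A. and Wefelmeyer, W. Density estimators for the convolution of discrete and continuous random variables.

[7] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33**, 1065–1076.

[8] Rice, S. O. (1944). Mathematical analysis of random noise. *Bell System Tech. J.* **23**, 282–332.

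[9] Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Statist.* **16**, 925–935.
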